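\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{definition}{\sc Definition}[section]
\newenvironment{proof}{\noindent{\it Proof:\ }}{\hfill\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf The Value of Model Information in Disturbance Accommodation for Fully-Actuated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the best competitive ratio in disturbance accommodation depends on which subsystem models each local designer knows. The plant is a discrete-time network of fully-actuated linear subsystems with actuator gains at least $\eps$ and unbounded couplings. Each subcontroller measures the states that enter the models known to its designer, and the benchmark is the optimal centralized controller. To every plant graph and design graph we attach a number $d$, the information depth. The best ratio is one exactly when $d=\infty$. For fixed $\eps$, it tends to one along a sequence of networks exactly when $d\to\infty$. Suppose that the subsystems have order at least $4d+5$, or at least five if the plant graph is layered. Then the best ratio is the deadbeat ratio with $\eps$ replaced by $\eps_d=\sinh((2d+1)\operatorname{arsinh}\eps)$, up to an error $O(\eps_d^{-2})$ for fixed $\eps$. An explicit Chebyshev design achieves this. For subsystems of any order, including scalar ones, and $\eps\geq1$, we determine the excess of the best ratio over one up to factors that depend only on $d$. These factors are absolute for layered plant graphs.
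\end{abstract}

\section{Introduction}
The parts of a large interconnected system often have different owners, and each local controller is then designed from a fragment of the plant model. Langbort and Delvenne~\cite{LD} measured the resulting loss by the competitive ratio, the worst-case quotient of the achieved cost and the cost achievable with the full model. They showed that the deadbeat design is optimal when the designers exchange nothing. Farokhi, Langbort, and Johansson extended this to structured plants with subsystems of arbitrary order~\cite{FLJstatic} and to disturbance accommodation with scalar subsystems~\cite{FLJ,FLJsiam}. In the latter problem, when all actuator gains are at least $\eps$, the deadbeat design has the ratio
\begin{equation}\label{eq:Phi}
\Phi(\eps)=\frac{2\eps^2+1+\sqrt{4\eps^2+1}}{2\eps^2}.
\end{equation}
The question behind this line of work is how performance improves as models are shared. For a general pattern of sharing, the cited papers give necessary conditions for beating the deadbeat ratio. They do not say what can be achieved when those conditions hold.

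We address this question for all plant graphs and all design graphs. Throughout, the subsystems are fully actuated, each subcontroller measures the states that enter the models known to its designer, and costs are compared with the optimal centralized controller. The two graphs determine a number $d\in\{0,1,\dots,\infty\}$, which we call the information depth. For instance, a long cascade in which each designer knows the next $k$ subsystems has depth $k$. For finite $d$, we prove that the best competitive ratio $r^*$ satisfies
\begin{equation}\label{eq:main}
\Phi(\eps_d)\;\leq\; r^*\;\leq\;\frac{\Phi(\eps_d)}{1-(1+\eps^{-2})\eps_d^{-2}},
\qquad \eps_d=\sinh\big((2d+1)\operatorname{arsinh}\eps\big).
\end{equation}
The upper bound holds whenever its denominator is positive. The lower bound holds when every subsystem has order at least $4d+5$, or at least five if the plant graph is layered. For fixed $\eps$, both sides equal $1+1/\eps_d+O(\eps_d^{-2})$. Thus, to leading order, model information of depth $d$ is worth as much as raising the actuator gain from $\eps$ to $\eps_d$. Neither the size of the network, nor its degrees, nor the strength of its couplings appears in~(\ref{eq:main}). For subsystems of any order, in particular the scalar ones of~\cite{FLJ}, we prove a lower bound with the same exponent. Its prefactor depends only on $d$ and is an absolute constant for layered plant graphs.

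Exponential near-optimality of local decisions is known for networked linear quadratic regulation~\cite{Shin,Zhang} and for networked online optimization~\cite{Lin}; see also~\cite{Zhou}. The estimates in~\cite{Shin,Zhang,Lin} depend on bounds on the couplings, so they do not apply to the plant class of~\cite{LD,FLJstatic,FLJ}. In that class graph distance is not even the right measure of locality (Corollary~\ref{cor:loops}). Adaptive controllers can attain ratio one for a long-run average cost on a compact set of plants~\cite{FJ}, but that criterion ignores the transient studied here.

Several of our tools are classical. Polynomial approximation of an inverse yields decay estimates in~\cite{DMS}, and finitely many iterations of an optimization method are used to exploit a preview window in~\cite{Li}. Chains of quadratic terms are the standard hard instances for such methods~\cite{NY}. The junctions defined below come from the theory of line digraphs~\cite{HN}. The comparison of plants that a designer cannot tell apart is from~\cite{LD}, and the deadbeat disturbance observer is from~\cite{FLJ}. To our knowledge, the information depth, the estimate that is uniform in the couplings, and the matching lower bounds are new.

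Section~\ref{sec:form} sets up the problem. Section~\ref{sec:prel} analyzes three design strategies. Section~\ref{sec:main} defines the information depth and proves the main theorems. Section~\ref{sec:cons} applies them to particular networks, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $|x|_X^2=x^TXx$. The $j$th block row of $A$ is $A_j$, and $e_j$ is a coordinate vector. For a given $\eps>0$, we put
$$
\theta=\operatorname{arsinh}\eps,\quad c=\cosh\theta=\sqrt{1+\eps^2},\quad \rho=c-\eps=\exp(-\theta),\quad \beta=1+\eps^{-2}.
$$
For $b>0$, the number $\Phi(b)$ is the largest eigenvalue of the quadratic form $s_1^2+(s_1/b+s_2)^2$. It decreases with $b$, and $1+b^{-1}\leq\Phi(b)\leq1+b^{-1}+b^{-2}$.

A \emph{source} of a directed graph is a node with no incoming edge, not even a self-loop. A directed graph is \emph{layered} if its nodes can be labeled by integers so that every edge raises the label by one. Cascades, arbitrarily oriented trees, and grids oriented along their axes are layered.

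\section{Mathematical Formulation}\label{sec:form}
\subsection{Plant Model}
There are $q$ subsystems, of fixed orders $n_1,\dots,n_q\geq1$, and a directed plant graph $G_\p=(\{1,\dots,q\},E_\p)$ that may have self-loops. The dynamics are
$$
x(t+1)=Ax(t)+B(u(t)+w(t)),\qquad w(t+1)=Dw(t),
$$
with $x(0)=x_0$ and $w(0)=w_0$. The block $A_{jp}$ is arbitrary if $(p,j)\in E_\p$ and zero otherwise. The square matrices $B$ and $D$ are block diagonal, and all singular values of $B$ are at least $\eps$. The set of these plants $P=(A,B,D,x_0,w_0)$ is $\p$. We call $(A_j,B_{jj},D_{jj})$ \emph{model $j$}. The case $n_1=\dots=n_q=1$ is the plant class of~\cite{FLJ}.

\subsection{Controllers and Control Design Methods}
A controller is a causal linear time-invariant system from $x$ to $u$ with zero initial state. Its $i$th block row may use $x_p$ only if $(p,i)$ is an edge of a control graph $G_\K$.

A design graph $G_\comm$, which contains all self-loops, describes the model information: designer $i$ \emph{knows} model $j$ if $(j,i)\in E_\comm$. A design strategy $\Gamma$ maps $(A,B,D)$ to a controller. It belongs to the set $\comm$ if, for every $i$, its $i$th block row depends only on the models known to designer $i$.

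We assume throughout that $G_\K$ contains all self-loops, and that it contains $(p,i)$ whenever $(p,j)\in E_\p$ and $(j,i)\in E_\comm$ for some $j$. When no models are shared, this is the assumption $G_\K\supseteq G_\p$ of~\cite{FLJ}. A complete control graph always satisfies it.

\subsection{Performance Metric}
With $\xi=u+w$, the cost of a controller $K$ is
$$
J_P(K)=\sum_{t=0}^\infty\big(|x(t)|^2+|\xi(t)|^2\big).
$$
Let $K_C^*$ be the optimal centralized controller of~\cite[Sec.~3.1]{FLJ}, recalled in Section~\ref{sec:central}. It uses all models and all states, but it is not tailored to $x_0$ or $w_0$. The ratios in~\cite{FLJ} are computed from its cost, and we take it as the benchmark by definition.

\begin{definition}\emph{(Competitive Ratio)}
The competitive ratio of $\Gamma$ is
$$
r_\p(\Gamma)=\sup_{P\in\p}\frac{J_P(\Gamma(A,B,D))}{J_P(K_C^*)},
$$
where $0/0$ is read as one.
\end{definition}

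\subsection{Problem Formulation}
We seek $r^*=\inf_{\Gamma\in\comm}r_\p(\Gamma)$ as a function of the graphs and of $\eps$, together with a strategy that comes close to it.

\section{Preliminary Results}\label{sec:prel}
\subsection{Optimal Centralized Control Design Strategy}\label{sec:central}
Let $X\geq I$ be the stabilizing solution of the discrete algebraic Riccati equation for $(A,B)$ with identity weights. Put
$$
W=I+B^TXB,\qquad F=-W^{-1}B^TXA,\qquad V(x)=|x|_X^2-|x|^2.
$$
Completing the square gives, for every input and every horizon $H$,
\begin{equation}\label{eq:square}
J_H:=\sum_{t<H}\big(|x(t)|^2+|\xi(t)|^2\big)+|x(H)|_X^2=|x_0|_X^2+\sum_{t<H}|\xi(t)-Fx(t)|_W^2.
\end{equation}
Since $B$ is invertible, any sequence that starts at $x_0$ is a trajectory. Its cost, without the term $|x_0|^2$, is
$$
C=\sum_{t\geq1}\big(|x(t)|^2+|B^{-1}(x(t)-Ax(t-1))|^2\big).
$$
By~(\ref{eq:square}),
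\begin{equation}\label{eq:first}
C\geq V(x_0)+|\xi(0)-Fx_0|_W^2,
\end{equation}
with equality if $\xi(t)=Fx(t)$ for $t\geq1$. In particular, $\min C=V(x_0)$. Jumping to the origin in one step, and then applying the Cauchy--Schwarz inequality to $B^{-1}Ax(t)=B^{-1}x(t+1)-\xi(t)$, we get
\begin{equation}\label{eq:V}
V(x(t))\leq|B^{-1}Ax(t)|^2\leq\beta\big(|x(t+1)|^2+|\xi(t)|^2\big).
\end{equation}

For a static gain $G$, let $K[G]$ be the controller
\begin{equation}\label{eq:observer}
u(t)=Gx(t)-D\big[B^{-1}(x(t)-Ax(t-1))-u(t-1)\big],
\end{equation}
with $x(-1)=u(-1)=0$. For $t\geq1$ the bracket equals $w(t-1)$. Hence
$$
\xi(0)=Gx_0+v,\qquad \xi(t)=Gx(t)\quad(t\geq1),\qquad\text{where } v=w_0-DB^{-1}x_0.
$$
The benchmark is $K_C^*=K[F]$, and~(\ref{eq:square}) gives $J_P(K_C^*)=|x_0|_X^2+|v|_W^2$.

\begin{lemma}\label{lem:reduce}
Fix $A$, $B$, and $b>0$.
\newline(a) If $b^2>\beta$ and $|(G-F)x|_W^2\leq V(x)/b^2$ for all $x$, then, for all $D$, $x_0$, and $w_0$,
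$$
J_P(K[G])\leq\frac{\Phi(b)}{1-\beta/b^2}\,J_P(K_C^*).
$$
(b) If the first input of the controller $\Gamma(A,B,0)$ satisfies $|u(0)-Fx_0|_W\geq|x_0|_X/b$ for some $x_0\neq0$, then $r_\p(\Gamma)\geq\Phi(b)$.
\end{lemma}

\begin{proof}
(a) By~(\ref{eq:V}) and $X\geq I$, we have $\sum_{t<H}V(x(t))\leq\beta J_H$. Therefore~(\ref{eq:square}) gives
$$
J_H\leq|x_0|_X^2+\big(|x_0|_X/b+|v|_W\big)^2+\frac{\beta}{b^2}J_H\leq\Phi(b)J_P(K_C^*)+\frac{\beta}{b^2}J_H.
$$
Solve for $J_H$ and let $H\to\infty$.

(b) With $D=0$, the benchmark costs $|x_0|_X^2+|w_0|_W^2$. By~(\ref{eq:first}), the controller costs at least $|x_0|_X^2+|u(0)-Fx_0+w_0|_W^2$. The input $u(0)$ does not depend on $w_0$. Maximizing the quotient over the positive multiples $w_0$ of $u(0)-Fx_0$ gives at least $\Phi(b)$.
\end{proof}

\subsection{Deadbeat Control Design Strategy}
The deadbeat strategy $\Gamma^\Delta=K[-B^{-1}A]$ belongs to $\comm$ for every design graph. The next bound is proved in~\cite{FLJ} for scalar subsystems. We include a proof for arbitrary orders.

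\begin{lemma}\label{lem:deadbeat}
The deadbeat strategy satisfies $r_\p(\Gamma^\Delta)\leq\Phi(\eps)$.
\end{lemma}

\begin{proof}
Let $a=|B^{-1}Ax_0|$ and $a'=|B^{-1}ABv|$. The deadbeat cost $J$ is at most $|x_0|^2+(a+|v|)^2+|Bv|^2+a'^2$. Applied to an optimal trajectory,~(\ref{eq:V}) gives $V(x)\geq|B^{-1}Ax|^2/\beta$. Thus
$$
J_P(K_C^*)\geq|x_0|^2+a^2/\beta+|v|^2+|Bv|^2+a'^2/\beta.
$$
The number $\Phi=\Phi(\eps)$ satisfies $\Phi\geq\beta$ and $(\Phi-\beta)(\Phi-1)=\eps^{-2}$. Hence
$$
\Phi J_P(K_C^*)-J\geq(\Phi/\beta-1)a^2-2a|v|+(\Phi-1)c^2|v|^2,
$$
and the right-hand side is a perfect square.
\end{proof}

\subsection{Chebyshev Control Design Strategy}
We first write the minimization of $C$ in a form whose conditioning depends only on $\eps$. If $BB^T=\eps^2I+EE^T$, then for every vector $r$,
\begin{equation}\label{eq:split}
|B^{-1}r|^2=\min_\eta\big(|\eta|^2+\eps^{-2}|r-E\eta|^2\big).
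\end{equation}
Take the block diagonal matrix $E=(BB^T-\eps^2I)^{1/2}$. For square-summable sequences $x$ and $\eta$, put $y(t)=Ax(t)+E\eta(t)$ and
$$
Q_s=\sum_{t\geq0}\Big(\eps^2|\eta(t)|^2+|y(t)|^2+c^2|x(t+1)|^2-2s\,x(t+1)^Ty(t)\Big).
$$
Then $\min_\eta Q_1=\eps^2C$ by~(\ref{eq:split}). Moreover, $Q_s\geq0$ for all $|s|\leq c$.

Let $\bar\eta$ minimize $\eps^2|\eta|^2+|Ax_0+E\eta|^2$, and let $\omega$ be the minimum. Collect the free variables in a sequence $\zeta$, with $\zeta(0)=\eta(0)-\bar\eta$ and $\zeta(t)=(x(t),\eta(t))$ for $t\geq1$. Then
\begin{equation}\label{eq:Q}
Q_s=\omega-2s\langle f,\zeta\rangle+\langle\zeta,(M-sN)\zeta\rangle.
\end{equation}
Here $M\geq\eps^2I$ and $N$ are bounded self-adjoint operators that do not depend on $x_0$. The operator $M$ does not couple different times, and $N$ couples only consecutive times. The sequence $f$ vanishes except in the position of $x(1)$, where it equals
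$$
Ax_0+E\bar\eta=\eps^2(BB^T)^{-1}Ax_0.
$$

Let $U_n(\cos\varphi)=\sin((n+1)\varphi)/\sin\varphi$ be the Chebyshev polynomial of the second kind. For an integer $d\geq0$, define the polynomials
$$
\chi_d(\lambda)=\frac{U_{2d}(c\lambda)}{U_{2d}(c)},\qquad h_d(\lambda)=\frac{1-\chi_d(\lambda)}{1-\lambda}.
$$

\begin{definition}
Let $\hat x(1)$ be the $x(1)$-component of $\hat\zeta=h_d(M^{-1}N)M^{-1}f$, and define the gain $G_d$ by $G_dx_0=B^{-1}(\hat x(1)-Ax_0)$. The Chebyshev control design strategy of depth $d$ is $\Gamma^d=K[G_d]$.
\end{definition}

Since $h_0=0$, the strategy $\Gamma^0$ is the deadbeat strategy. For $B=I$ and $\eps=1$, the strategy $\Gamma^1$ uses the target $\hat x(1)=\frac87(2I+A^TA)^{-1}Ax_0$.

\begin{lemma}\label{lem:cheb}
For all admissible $A$ and $B$ and all $x_0$, we have $|(G_d-F)x_0|_W^2\leq V(x_0)/\eps_d^2$.
\end{lemma}

\begin{proof}
Let $T=M^{-1/2}NM^{-1/2}$. Taking $x_0=0$ and $s=\pm c$ in~(\ref{eq:Q}) shows that the spectrum of $T$ lies in $[-1/c,1/c]$. Let $\mu$ be the spectral measure of $T$ for the vector $M^{-1/2}f$. Multiplying the component at time $t$ by $(-1)^{t-1}$ fixes this vector and changes the sign of $T$. Thus $\mu$ is symmetric, and for $|s|<c$,
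$$
0\leq\min_\zeta Q_s=\omega-\int\frac{s^2\,d\mu}{1-s\lambda}=\omega-\int\frac{s^2\,d\mu}{1-s^2\lambda^2}.
$$
As $s\uparrow c$, monotone convergence gives $\omega\geq\int c^2(1-c^2\lambda^2)^{-1}d\mu$. At $s=1$ the minimum is $\eps^2V(x_0)$. Combining these facts and using $c^2-1=\eps^2$, we obtain
\begin{equation}\label{eq:Vlower}
V(x_0)\geq\int\frac{d\mu}{(1-c^2\lambda^2)(1-\lambda^2)}.
\end{equation}
Since $\chi_d$ is even and $\hat\zeta=M^{-1/2}h_d(T)M^{-1/2}f$,
$$
Q_1(\hat\zeta)-\eps^2V(x_0)=\int(1-\lambda)\Big(h_d-\frac1{1-\lambda}\Big)^2d\mu=\int\frac{\chi_d^2\,d\mu}{1-\lambda}=\int\frac{\chi_d^2\,d\mu}{1-\lambda^2}.
$$
On $[-1/c,1/c]$ we have $(1-c^2\lambda^2)U_{2d}(c\lambda)^2\leq1$, while $U_{2d}(c)=\eps_d/\eps$. By~(\ref{eq:Vlower}), the last integral is therefore at most $\eps^2V(x_0)/\eps_d^2$. So the trajectory contained in $\hat\zeta$ has cost $C\leq(1+\eps_d^{-2})V(x_0)$. Its first input is $G_dx_0$, and~(\ref{eq:first}) proves the claim.
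\end{proof}

\section{Joint Influence of the Plant and Design Graphs on Achievable Performance}\label{sec:main}
\subsection{Information Depth}
Give each subsystem $j$ two \emph{ports}, called row $j$ and column $j$. Join column $p$ to row $j$ whenever $(p,j)\in E_\p$. The connected components of this undirected bipartite graph are the \emph{junctions}. Let $\alpha^+(j)$ be the junction that contains column $j$, and $\alpha^-(j)$ the one that contains row $j$.

The \emph{unfolded graph} is an undirected multigraph. It has a vertex $(\alpha,t)$ for each junction $\alpha$ and each time $t\geq1$, and this vertex contains the ports of $\alpha$. It also has a vertex $(j,0)$ for each subsystem $j$, which contains only row $j$. For each subsystem $j$ and each $t\geq1$ there is an edge $[j,t]$. One end is attached to column $j$ in $(\alpha^+(j),t)$. The other is attached to row $j$ in $(\alpha^-(j),t-1)$, or in $(j,0)$ if $t=1$. Each port of each vertex thus carries exactly one edge. A vertex \emph{holds} model $j$ if it contains row $j$.

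\begin{definition}\emph{(Information Depth)}
A walk in the unfolded graph is blind for designer $i$ if it starts at $(\alpha^+(i),1)$, ends at a vertex $(j,0)$ where $j$ is not a source of $G_\p$, and visits a vertex that holds a model unknown to designer $i$. Blind walks have odd length. The information depth is the integer $d$ such that the shortest blind walk, over all designers, has length $2d+1$. If there is no blind walk, then $d=\infty$.
\end{definition}

Informally, a blind walk is a way for $x_0$ to affect the optimal value of $x_i(1)$ through a model that designer $i$ lacks. Movement inside a junction is not counted, because large couplings can transmit a signal across a junction without attenuation.

\begin{theorem}\label{thm:upper}
Let the graphs and the subsystem orders be arbitrary, and let $d$ be the information depth.
\newline(a) If $d=\infty$, then $K_C^*\in\comm$ and $r^*=1$.
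\newline(b) If $d<\infty$, then $\Gamma^d\in\comm$. If also $\eps_d^2>\beta$, then
$$
r_\p(\Gamma^d)\leq\frac{\Phi(\eps_d)}{1-\beta/\eps_d^2}.
$$
(c) If $d<\infty$ and $\eps\geq1$, then $r^*\leq1+5\rho^{2d+1}$.
\end{theorem}

\begin{proof}
For $t\geq1$, place the variable $x_j(t)$ at the vertex $(\alpha^+(j),t)$ and $\eta_j(t)$ at $(\alpha^-(j),t)$. Place the $j$th block of $\zeta(0)$ at $(j,0)$. All free variables in $y_j(t)$ then lie at the vertex of time $t$ that contains row $j$. Consequently, $M$ is block diagonal with respect to the vertices, and each block depends only on the models held there. The operator $N$ is a sum of one term for each edge $[j,t]$, and that term depends only on model $j$, which is held at one end of the edge.

Let $k\leq d$ be finite. The polynomial $h_k$ has degree at most $2k-1$, and only its even powers contribute to $\hat x(1)$. Hence $\hat x_i(1)$ is a sum over subsystems $j$ and over walks of length at most $2k-2$ from $(\alpha^+(i),1)$ to $(\alpha^+(j),1)$. Each term is a product of blocks of $M^{-1}$ and $N$ along the walk, applied to $\eps^2(B_{jj}B_{jj}^T)^{-1}A_jx_0$. The term vanishes if $j$ is a source. Otherwise, append the edge $[j,1]$. The resulting walk is shorter than $2d+1$, so it is not blind. Designer $i$ therefore knows every model held along it, including model $j$.

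It follows that the $i$th block row of $G_k$ uses only known models and, by the assumption on $G_\K$, only measured states. The same is true of the other terms in~(\ref{eq:observer}). Thus $\Gamma^k\in\comm$, and (b) follows from Lemmas~\ref{lem:reduce}(a) and~\ref{lem:cheb}.

If $d=\infty$, this holds for all $k$, and $G_k\to F$ by Lemma~\ref{lem:cheb}. Both restrictions pass to the limit, so $K_C^*\in\comm$. No strategy has a ratio below one, as the case $D=0$, $w_0=0$ shows. This proves (a).

For (c), we have $r^*\leq1+2/\eps_d$. This follows from Lemma~\ref{lem:deadbeat} if $d=0$, and from (b) with $\eps_d\geq7$ and $\beta\leq2$ if $d\geq1$. Finally, $2/\eps_d=4\rho^{2d+1}/(1-\rho^{4d+2})$ and $\rho\leq\sqrt2-1$.
\end{proof}

For the rest of this section, let $d<\infty$ and $L=2d+1$. Fix a shortest blind walk $v_0,\dots,v_L$. Let it be blind for designer $i$, let $v_L=(j,0)$, and let $v_m$ hold a model $\ell$ unknown to designer $i$. Fix also a node $p$ with $(p,j)\in E_\p$. By minimality, neither $v_0,\dots,v_m$ nor $v_m,\dots,v_L$ repeats a vertex.

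If $G_\p$ is layered, label each junction so that its columns have that label and its rows have the next one. Count a vertex $(j',0)$ as the junction $\alpha^-(j')$ at time zero. Label minus time is then constant along any walk. In this case, the walk meets each junction at only one time.

\subsection{Subsystems of Higher Order}
We turn the blind walk into a pair of plants for which the estimate of Lemma~\ref{lem:cheb} cannot be improved by any strategy.

\begin{theorem}\label{thm:sharp}
Let $d<\infty$. Suppose that all subsystems have order at least $4d+5$, or that $G_\p$ is layered and all subsystems have order at least five. Then $r_\p(\Gamma)\geq\Phi(\eps_d)$ for every $\Gamma\in\comm$.
\end{theorem}

\begin{proof}
\emph{Step 1: Routes.} For $0\leq k<L$, the exit port at $v_k$ is the port of the $(k+1)$th edge of the walk. The entry port is the port of the $k$th edge, or column $i$ if $k=0$. We choose a walk of at least one step from the entry port to the exit port, and call it route $k$.

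If $k\neq m$, the two ports differ. For $k\geq1$ this holds because $v_{k-1}\neq v_{k+1}$. For $k=0$, equality would give $v_1=(i,0)$. That vertex holds only model $i$, so $m\geq2$, and then $v_2=v_0$ is a forbidden repetition. We take a simple path in the junction as route $k$.

If $k=m$ and $\ell$ is not a source, then $v_m\neq(\ell,0)$, since otherwise the blind walk could end there. So $v_m$ is a copy of a junction that contains row $\ell$ and at least one column. We take a route through row $\ell$ that consists of at most two simple paths.

If $k=m$ and $\ell$ is a source, then both ports are row $\ell$. The route goes from row $\ell$ to a fictitious column and back.

\emph{Step 2: The first plant.} To each occurrence of a port on a route, assign a new coordinate of the corresponding subsystem, with one exception: the two ends of the $k$th edge of the blind walk share a coordinate. We call it main coordinate $k$ and call the others auxiliary. The auxiliary coordinate at the start of route $0$ is the \emph{steering} coordinate. Reserve one more coordinate of subsystem $p$, the \emph{feed}.

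The routes consist of at most $L+1$ simple paths, so each subsystem needs at most $2(L+1)+1=4d+5$ coordinates. If $G_\p$ is layered, each junction contains at most two of these paths, and five coordinates suffice.

Let $\tau$ be large. Give an occurrence the weight $c$ if it is a main column, $1$ if it is a main row, and $\tau$ if it is auxiliary. For each step of a route, set the corresponding entry of $A$ equal to the product of the two weights. Then negate one of the two entries in each auxiliary row. Set the entry from the feed to main coordinate $L$ equal to $\tau$, and all other entries equal to zero. Let $B=\eps I$ and $D=0$. Let $x_0$ equal $1/\tau$ in the feed and zero elsewhere.

A fictitious column receives no coordinate and no entries of $A$. Instead we choose $B_{\ell\ell}$ so that $B_{\ell\ell}B_{\ell\ell}^T=\eps^2I+\tau^2bb^T$, where $b$ has entries $1$ in main coordinates $m$ and $m+1$ and zeros elsewhere. By~(\ref{eq:split}) with $E=\tau b$, the scalar $\eta$ then plays the role of an auxiliary column of weight $\tau$, at cost $\eta^2$.

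\emph{Step 3: Costs as $\tau\to\infty$.} On a route at time $t$, give the column coordinates the time $t$ and the row coordinates the time $t+1$. This is consistent for main coordinates. Give the feed time zero. Every nonzero entry of $A$ then leads from a coordinate with some time $t$ to one with time $t+1$. Along a trajectory, define the \emph{signal} of a column occurrence as its weight times the state of its coordinate at that coordinate's time. The feed has signal one.

A coordinate with state $x$ and coupling input $y$ contributes $x^2+(x-y)^2/\eps^2$ to $C$. At its own time, each coordinate therefore contributes as follows.
\begin{itemize}
\item A main coordinate with signal $s$, whose row is adjacent to the signal $s'$, contributes $(s^2-2ss'/c+s'^2)/\eps^2$.
\item An auxiliary column with signal $s$ contributes $O(s^2/\tau^2)$.
\item An auxiliary row between the signals $s$ and $s'$ contributes at least $\tau^2(s-s')^2/c^2$. It contributes zero if $s=s'$ and its state is zero.
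\end{itemize}
For $s_0,\dots,s_{L-1}\in\mathbb{R}$ and $s_L=1$, put
$$
R(s)=\eps^{-2}\sum_{k=1}^L\big(s_{k-1}^2-2s_{k-1}s_k/c+s_k^2\big).
$$
Let $R_{\rm free}$ be its minimum and $R_0$ its minimum subject to $s_0=0$. Stationarity in the interior means $s_{k-1}+s_{k+1}=2cs_k$, and at a free end it means $s_1=cs_0$. The two minimizers are thus $s_k=\cosh k\theta/\cosh L\theta$ and $s_k=\sinh k\theta/\sinh L\theta$. In both cases $R=\eps^{-2}(1-s_{L-1}/c)$, which gives
\begin{equation}\label{eq:line}
R_{\rm free}=\eps^{-2}\tanh\theta\,\tanh L\theta,\qquad R_0=\eps^{-2}\tanh\theta\,\coth L\theta.
\end{equation}

Give all columns on route $k$ the signal $s_k$, and set all other states at times $t\geq1$ to zero. This trajectory has $C=R(s)+O(\tau^{-2})$. Hence $\limsup V(x_0)\leq R_{\rm free}$.

Let $\Psi(a)$ be the minimum of $C$ over trajectories whose steering coordinate equals $a$ at time one. For $a=0$, consider trajectories whose costs stay bounded as $\tau\to\infty$. The auxiliary rows force the signals on each route to agree up to $O(1/\tau)$. In particular, the signals on route $0$ tend to zero. The main coordinates keep the other signals bounded, because $c>1$. Dropping all contributions except those of the main coordinates gives $\liminf\Psi(0)\geq R_0$.

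\emph{Step 4: The second plant.} The construction placed a nonzero entry in $A_\ell$, or in $b$ if $\ell$ is a source. (If $m=L$, the feed entry serves.) Reverse the sign of one such entry. Only model $\ell$ changes.

The coordinates and their couplings form a simple path from the steering coordinate to the feed. The sign reversal therefore has the same effect on $C$ as negating all coordinates on the steering side of the chosen entry. So the second plant has the same $V(x_0)$, and its constrained minimum is $\Psi(-a)$.

Apply $\Gamma$ to both plants with $w_0=0$. Model $i$ and subcontroller $i$ are the same in both, so the steering coordinate takes the same value $a$ at time one. Since $\Psi$ is convex, $\max\{\Psi(a),\Psi(-a)\}\geq\Psi(0)$. By the equality case of~(\ref{eq:first}), one of the two plants satisfies $V(x_0)+|u(0)-Fx_0|_W^2\geq\Psi(0)$. Choose that plant for each $\tau$. As $|x_0|_X^2=V(x_0)+\tau^{-2}$, equation~(\ref{eq:line}) gives
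\begin{equation}\label{eq:gap}
\liminf_{\tau\to\infty}\frac{|u(0)-Fx_0|_W^2}{|x_0|_X^2}\geq\frac{R_0}{R_{\rm free}}-1=\coth^2L\theta-1=\frac1{\eps_d^2}.
\end{equation}
Lemma~\ref{lem:reduce}(b) and the continuity of $\Phi$ complete the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:sharp} together prove~(\ref{eq:main}).

\subsection{Subsystems of Arbitrary Order}
In scalar subsystems, different parts of the blind walk may have to share a coordinate. We handle this by estimating the sensitivity of the optimal trajectory to the actuator gain of subsystem $\ell$. It suffices to treat scalar subsystems, since additional coordinates can be left uncoupled.

Let $B^{-1}=Z=\operatorname{diag}(z_1,\dots,z_q)$ with $0<z_k\leq1/\eps$. Let $A=B\tilde A$, where $\tilde A$ respects $G_\p$, and let $D=0$ and $x_0=e_p$. For $s\geq0$, form another plant by multiplying $B_{\ell\ell}$ by $\sqrt{1+s}$ while keeping $A$ fixed. With $\Lambda=I+se_\ell e_\ell^T$, the stationarity conditions for its cost $C$ are
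\begin{equation}\label{eq:kkt}
\begin{aligned}
x(t)+\tilde A^T\pi(t)-Z\pi(t-1)&=0&&(t\geq1),\\
\Lambda\pi(t)-\tilde Ax(t)+Zx(t+1)&=0&&(t\geq0),
\end{aligned}
\end{equation}
where the second line defines $\pi$. We write this system as $(I+s\Pi+S)\psi=\psi_0$. Here $\psi$ collects the unknowns, $\Pi$ is the projection onto the variables $\pi_\ell(t)$, and $\psi_0$ equals $\tilde Ae_p$ in the position of $\pi(0)$ and zero elsewhere. The operator $S$ is bounded and skew-symmetric. So there is a unique square-summable solution, which is continuous in the parameters, also where some $z_k$ vanish. Let $\Delta$ be the difference between the values of $x_i(1)$ at $s$ and at $0$.

\begin{lemma}\label{lem:two}
For all $\tilde A$ that respect $G_\p$, all $z_k\in[0,1/\eps]$, and all $s\geq0$,
$$
r^*\geq1+\frac{|\Delta|}{2\sqrt{1+|\tilde Ae_p|^2}}.
$$
\end{lemma}

\begin{proof}
By continuity we may assume that all $z_k>0$. With $w_0=0$, a strategy in $\comm$ produces the same $x_i(1)$ in both plants. In one of them it misses the optimal value by at least $|\Delta|/2$. Since $W\geq B^TB$, that plant has $|u(0)-Fx_0|_W\geq|\Delta|/2$. By~(\ref{eq:V}), $|x_0|_X^2\leq1+|\tilde Ae_p|^2$ in both plants. Now apply Lemma~\ref{lem:reduce}(b) and $\Phi(b)\geq1+1/b$.
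\end{proof}

Identify $x_k(t)$ with column $k$ at time $t$, and $\pi_k(t)$ with row $k$ at time $t$. The possible nonzero entries of $S$ then form the \emph{port graph}, which is the unfolded graph with each vertex expanded into its ports. It has \emph{coupling edges} inside the junctions, weighted by entries of $\tilde A$, and \emph{actuator edges} $[k,t]$, weighted by $z_k$. The blind walk expands into a walk from $x_i(1)$ to $\pi_j(0)$ that visits a copy of row $\ell$ and takes exactly $L$ actuator steps.

\begin{theorem}\label{thm:scalar}
Let $d<\infty$, and let the subsystem orders be arbitrary.
\newline(a) For all plant and design graphs, $r^*\geq1+\kappa_d\,\rho^{2d+1}$, where $\kappa_d>0$ depends only on $d$.
\newline(b) If $G_\p$ is layered, then $r^*\geq1+2^{-13}\rho^{2d+1}$.
\end{theorem}

\begin{proof}
(a) Let the \emph{terminals} be column $i$, row $\ell$, column $p$, and both ports of each subsystem that labels an edge of the blind walk. There are at most $2L+3$ of them. In the bipartite graph of ports, choose a minimal forest $\mathcal H$ that contains the terminals and the edge from column $p$ to row $j$, and that connects any two terminals in the same junction. The expanded walk can be chosen with all its coupling steps in $\mathcal H$. Give the edges of $\mathcal H$ the weight $\tau$, and set the other entries of $\tilde A$ to zero. Put $z_k=z$ for the subsystems on the walk and $z_k=0$ for the rest.

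For small $(s,z,\tau)$, expand $\psi=\sum_n(-s\Pi-S)^n\psi_0$. The coefficient of $sz^L\tau^{k+1}$ in $\Delta$ is a signed count of walks. Each has $L$ actuator steps, $k$ coupling steps, and one pause at a copy of row $\ell$. These walks all have the same sign. Indeed, $S=\Sigma S_0$, where $\Sigma$ is diagonal with $+1$ on columns and $-1$ on rows, and $S_0$ is symmetric with entries $\tau$ on coupling edges and $-z$ on actuator edges. Every step alternates between columns and rows, so the sign depends only on $k$ and $L$.

The expanded blind walk shows that this coefficient is nonzero for some $k$. We can therefore fix small $s,\tau>0$ for which the analytic function $z\mapsto\Delta$ has a nonzero coefficient of $z^L$. Then $|\Delta|\geq\kappa z^L$ on an interval $0<z\leq z_0\leq1$, with $\kappa>0$. Take $z=z_0\rho$, which is at most $1/\eps$. Lemma~\ref{lem:two} gives the claimed bound, with a constant that depends only on $L$ and on the forest with its terminals, their roles, and their pairing.

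It remains to reduce to finitely many such forests for each $d$. All leaves of $\mathcal H$ are terminals. So $\mathcal H$ is a union of $O(L)$ paths whose interior vertices have degree two and are not terminals. Suppose that one path has four consecutive interior vertices: column $k_1$, row $k_2$, column $k_3$, and row $k_4$. Give the three edges between them the weights $\lambda a$, $\lambda^2$, and $-\lambda$. Since $z_{k_2}=z_{k_3}=0$, equations~(\ref{eq:kkt}) give, at each time $t\geq1$,
$$
\pi_{k_2}=\frac{\lambda ax_{k_1}+\lambda^3\pi_{k_4}}{1+\lambda^4},\qquad
x_{k_3}=\frac{\lambda\pi_{k_4}-\lambda^3ax_{k_1}}{1+\lambda^4}.
$$
Eliminate these variables and let $\lambda\to\infty$. The remaining system converges in operator norm to the one with a single edge of weight $a$ from column $k_1$ to row $k_4$. The vector $\tilde Ae_p$ is unaffected. Hence Lemma~\ref{lem:two} holds for the shortened forest, with arbitrary weights. Repeating this step leaves at most three interior vertices on each path. Only finitely many forests remain for a given $d$. Apply the preceding argument to each, and let $\kappa_d$ be the smallest constant.

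(b) Let $o$ be the copy of row $\ell$ on the expanded walk. In the graph traced by this walk, take a shortest-path tree from $o$, counting only actuator edges as length. Keep its paths to $x_i(1)$ and $\pi_j(0)$. They form a tree $\mathcal T$ rooted at $o$, and their lengths $L_1$ and $L_2$ satisfy $L_1+L_2\leq L$.

Each port occurs at only one time on the walk, so the edge weights of $\mathcal T$ can be chosen independently. Set all other weights to zero, except $\tilde A_{jp}=1$. The walk meets the junction $\alpha^-(j)$ only at time zero. Hence $\tilde Ae_p=e_j$, and $\mathcal T$ is a connected component of the weighted port graph.

Let $Y=(I+S)^{-1}$ on $\mathcal T$. Since $S^T=\Sigma S\Sigma$, we have $|Y_{uv}|=|Y_{vu}|$. Let $a_u>0$ be the weight of the edge from a vertex $u$ to its parent. Gaussian elimination from the leaves gives $Y_{oo}=g_o$ and $|Y_{uo}|=a_ug_u|Y_{vo}|$ for each child $u$ of $v$, where
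$$
g_v=\Big(1+\sum_{u\text{ child of }v}a_u^2g_u\Big)^{-1}.
$$
Put $\phi_u=a_u^2g_ug_v$, where $v$ is the parent of $u$. Then
\begin{equation}\label{eq:tree}
g_v=1-\sum_{u\text{ child of }v}\phi_u,\qquad Y_{vo}^2=g_og_v\prod_u\phi_u,
\end{equation}
where the product runs over the vertices $u\neq o$ on the path from $o$ to $v$. Conversely, any positive numbers $\phi_u$ whose sums over siblings are below one arise from suitable weights. These weights are admissible if $\phi_u\leq g_ug_v/\eps^2$ on every actuator edge.

No two actuator edges share a vertex. Put $\phi_u=\rho/c=1-\eps/c$ if the edge into $u$ is an actuator edge. Put $\phi_u=c\rho=1-\eps\rho$ if the edge into the parent of $u$ is one. Otherwise put $\phi_u=1-\nu$, with $\nu>0$ small. Call a vertex \emph{special} if it is $o$, $x_i(1)$, $\pi_j(0)$, or the last common vertex of the two paths. Divide $\phi_u$ by four whenever $u$ or its parent is special.

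Now $g\geq1/2$ at special vertices, and every other vertex has exactly one child. Consider an actuator edge from $v$ to its child $u$. If neither end is special, then $g_v=\eps/c$, $g_u\geq\eps\rho$, and $\phi_u=\rho/c$. Otherwise $g_v\geq\eps/(2c)$, $g_u\geq\eps\rho/2$, and $\phi_u=\rho/(4c)$. The weights are admissible in both cases.

On each of the two paths, at most four factors were divided by four. Before division, each actuator edge and its successor contribute $(\rho/c)(c\rho)=\rho^2$; a missing successor only increases the product. As $\nu\to0$,~(\ref{eq:tree}) therefore gives
$$
\liminf|Y_{x_i(1),o}|\geq2^{-5}\rho^{L_1},\qquad\liminf|Y_{o,\pi_j(0)}|\geq2^{-5}\rho^{L_2}.
$$
Take $s=1$. On $\mathcal T$ the perturbation $\Pi$ has rank one, so
$$
|\Delta|=\frac{|Y_{x_i(1),o}\,Y_{o,\pi_j(0)}|}{1+g_o},\qquad\liminf_{\nu\to0}|\Delta|\geq2^{-11}\rho^L.
$$
Lemma~\ref{lem:two} with $|\tilde Ae_p|=1$ proves (b).
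\end{proof}

The proofs of Theorems~\ref{thm:sharp} and~\ref{thm:scalar} use only that $u_i(0)$ is determined by $x_0$ and the models known to designer $i$. Both lower bounds therefore hold for deterministic nonlinear, time-varying, and adaptive controllers as well.

\section{Consequences for Particular Networks}\label{sec:cons}
Theorems~\ref{thm:upper} and~\ref{thm:scalar}(a) immediately characterize the design graphs that lose nothing, or almost nothing.

\begin{corollary}
For arbitrary subsystem orders, $r^*=1$ if and only if $d=\infty$. For fixed $\eps$ and any sequence of plant graphs, design graphs, and orders, $r^*\to1$ if and only if $d\to\infty$.
\end{corollary}

Consider the cascade $1\to2\to\cdots\to q$ without self-loops, in which designer $i$ knows models $i,\dots,i+k$, and let $q\geq k+3$. The junction $\alpha^+(i)$ consists of column $i$ and row $i+1$. A shortest blind walk climbs $k$ edges and descends $k+1$, so $d=k$. Here the proof of Theorem~\ref{thm:sharp} needs only two coordinates per subsystem. For $\eps=1$ and orders at least two, we obtain the following values, whatever the length of the cascade.
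\begin{center}
\begin{tabular}{c|cccc}
$k$&0&1&2&3\\ \hline
$\eps_k$&1&7&41&239\\
$r^*$&$(3+\sqrt5)/2$&$[1.153,\,1.203]$&$[1.0246,\,1.0260]$&$[1.00419,\,1.00423]$
\end{tabular}
\end{center}
The two plants used here have $B=\eps I$. The same values therefore hold in the scalar model of~\cite{FLJ} for a network with two subsystems per layer, all edges between consecutive layers, and designers who know their own layer and the next $k$.

More generally, suppose that any two subsystems with ports in a common junction are within undirected distance $h$ in $G_\p$, and that each designer knows all models within distance $k$. A blind walk of length $2d+1$ meets only models within distance $(2d+1)h$ of its designer, so $2d+1>k/h$. For fixed $\eps$ and $h$, the excess $r^*-1$ then decays exponentially in $k$, with no condition on degrees or on the growth of neighborhoods. Trees directed toward or away from a root are examples, with $h=2$. Unbounded self-loops at every node lead to the opposite behavior.

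\begin{corollary}\label{cor:loops}
Let $G_\p$ be weakly connected and contain all self-loops, and let $G_\comm$ lack at least one edge. Then $r^*\geq1+\kappa_0\rho$. If all subsystems have order at least five, then $r^*=\Phi(\eps)$.
\end{corollary}

\begin{proof}
There is a single junction and there are no sources, so $d=0$. Apply Theorems~\ref{thm:scalar}(a) and~\ref{thm:sharp} and Lemma~\ref{lem:deadbeat}.
\end{proof}

Finally, consider the disturbance-free problem of~\cite{FLJstatic}, with static gains, the cost $C$, and the centralized benchmark $V(x_0)$. For the gain $G_d$, equations~(\ref{eq:square}) and~(\ref{eq:V}) and Lemma~\ref{lem:cheb} give a ratio of at most $1/(1-\beta\eps_d^{-2})$ when $\eps_d^2>\beta$. Under the order condition of Theorem~\ref{thm:sharp}, inequalities~(\ref{eq:first}) and~(\ref{eq:gap}) show that every strategy has a ratio of at least $1+\eps_d^{-2}$. For fixed $\eps$ the excess is thus of order $\eps_d^{-2}$ without disturbances and $\eps_d^{-1}$ with them. Asymptotically, unknown disturbances double the depth needed for a given accuracy.

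\section{Conclusions}\label{sec:conc}
For fully-actuated networks with unbounded couplings, a single shortest-path quantity decides whether the loss from limited model information vanishes or tends to zero. For subsystems of sufficient order it also gives the leading constant, through the effective actuator gain $\eps_d$. Two gaps remain. The bounds in~(\ref{eq:main}) differ at second order. For subsystems of low order on plant graphs that are not layered, we have not determined how $\kappa_d$ depends on $d$. Under-actuated subsystems and sparser control graphs are not covered by our results.

\begin{thebibliography}{99}

\bibitem{LD}
C.~Langbort and J.-C. Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' {\em IEEE Transactions on Automatic Control}, vol.~55, no.~9, pp.~2085--2093, 2010.

\bibitem{FLJstatic}
F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Optimal structured static state-feedback control design with limited model information for fully-actuated systems,'' {\em Automatica}, vol.~49, 2013. arXiv:1112.3839.

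\bibitem{FLJ}
F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Optimal disturbance accommodation with limited model information,'' arXiv:1112.4294, 2011.

\bibitem{FLJsiam}
F.~Farokhi, C.~Langbort, and K.~H. Johansson, ``Decentralized disturbance accommodation with limited plant model information,'' {\em SIAM Journal on Control and Optimization}, vol.~51, 2013. arXiv:1112.5032.

\bibitem{Shin}
S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' {\em SIAM Journal on Control and Optimization}, vol.~61, no.~3, pp.~1113--1135, 2023.

\bibitem{Zhang}
R.~Zhang, W.~Li, and N.~Li, ``On the optimal control of network LQR with spatially-exponential decaying structure,'' arXiv:2209.14376, 2022.

\bibitem{Lin}
Y.~Lin, J.~Gan, G.~Qu, Y.~Kanoria, and A.~Wierman, ``Decentralized online convex optimization in networked systems,'' arXiv:2207.05950, 2022.

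\bibitem{Zhou}
C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.

\bibitem{FJ}
F.~Farokhi and K.~H. Johansson, ``Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach,'' arXiv:1208.2322, 2012.

\bibitem{DMS}
S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' {\em Mathematics of Computation}, vol.~43, pp.~491--499, 1984.

\bibitem{Li}
Y.~Li, X.~Chen, and N.~Li, ``Online optimal control with linear dynamics and predictions: Algorithms and regret analysis,'' arXiv:1906.11378, 2019.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{HN}
F.~Harary and R.~Z. Norman, ``Some properties of line digraphs,'' {\em Rendiconti del Circolo Matematico di Palermo}, vol.~9, pp.~161--168, 1960.

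\end{thebibliography}

\end{document}
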